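\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\len}{\mathrm{len}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\qq}{\mathsf{q}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\one}{\mathbf{1}}

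\begin{document}

\title{Learning Cost Functions from a Single Optimal Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverse optimal transport asks for the cost that produced an observed transport plan. An unregularized matching between two finite samples is commonly regarded as too sparse for this purpose. We show that in dimension $d\ge2$ it reveals information that even the optimal plan between the underlying populations does not. For a smooth twisted cost, one optimal matching between two independent samples of size $n$ asymptotically determines all mixed derivatives of the cost of order at most $d+1$ along the support of the population plan, up to scale. The derivatives of order $k$ are determined to precision $n^{-(d+2-k)/d+o(1)}$. When the population problem is regular, these exponents are optimal, and a change of the cost that vanishes to order $d+3$ leaves the entire matching unaltered with probability tending to one. For bilinear costs, linear programming recovers the affinity matrix in expected linear time with error $O(1/n)$, without solving any transport problem. This rate is minimax optimal for $d\ge3$, and optimal up to a factor $\sqrt{\log n}$ for $d=2$.
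\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{Optimal transport}
Let $\mu$ and $\nu$ be probability measures on $X,Y\subset\R^d$, and let $c$ be a cost on $X\times Y$. Optimal transport (OT) selects the coupling $\pi^*$ of $\mu$ and $\nu$ with the least expected cost. In a finite population, we have independent samples $\mathsf X_1,\dots,\mathsf X_n\sim\mu$ and $\mathsf Y_1,\dots,\mathsf Y_n\sim\nu$, and OT selects the permutation
\begin{equation}\label{eq:assignment}
\sigma_c=\argmin_{\sigma}\,c[\sigma],\qquad c[\sigma]:=\sum_{i=1}^n c(\mathsf X_i,\mathsf Y_{\sigma(i)}).
\end{equation}
This is the stable outcome of a matching market with transfers, and it is the pairing that one computes between two point clouds. We study the inverse problem in which the samples and $\sigma_c$ are observed once, while $c$, $\mu$ and $\nu$ are unknown.

\paragraph{Motivation}
\citet{ma2020} pursue three goals in inverse OT: to characterize the costs that explain the data, to compute one without repeatedly solving forward problems, and to use it to predict matchings for new marginals. They assume that the observed plan is entropy regularized. Their Section 3.2 supports this assumption by counting: an unregularized plan between two sets of $n$ points typically has at most $2n-1$ nonzero entries, which seems far too few to identify a cost.

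For unrestricted cost matrices this objection is correct. Passing to the infinite population does not remove it, even for smooth costs. If $\mu=\nu$, for instance, then $\pi^*$ is the identity coupling for every squared distance, so it says nothing about the distance. We show that the finite matching \eqref{eq:assignment} behaves quite differently. The randomness of the samples takes over the role of the entropy, and all three goals can be met without regularization.

\paragraph{Approach}
Exchanging the partners of two matched pairs cannot lower the cost. Among pairs at distance at most $n^{-1/d}$ from each other, this gives about $n$ linear inequalities on $c$. We prove that some of them are tight to relative precision about $1/n$, in all the directions that matter. At distance $n^{-1/d}$, the derivatives of order $k$ have a relative effect of size $n^{-(k-2)/d}$. They are therefore visible when $k<d+2$.

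The difficulty is that the matching depends on all the sample points at once. We use the fact that the matched pairs form a Poisson process conditioned on its size and on being cyclically monotone, with an explicit normalizing constant. We show that most small neighborhoods can be emptied and refilled simultaneously without destroying optimality. It follows that avoiding a prescribed local pattern is exponentially unlikely. For the converse, we bound the probability that the optimal permutation changes along a path of costs.

\paragraph{Novelty and contributions}
The results hold in every dimension $d\ge2$.
\begin{itemize}
\item \emph{What one matching determines.} It determines the mixed derivatives of $c$ of every order $k\le d+1$ along the support of $\pi^*$, to precision $n^{-(d+2-k)/d+o(1)}$ and up to scale (Theorem~\ref{thm:recovery}). The cost is nonparametric, and neither genericity of the marginals nor regularity of the optimal map is needed. In particular, one matching between two samples of the same distribution determines a Riemannian ground metric up to a constant (Corollary~\ref{cor:metric}).
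\item \emph{What it does not determine.} For regular problems, each of these exponents is optimal, and perturbations vanishing to order $d+3$ are invisible (Theorem~\ref{thm:invisible}). This follows from a general stability bound: a perturbation $h$ changes the permutation with probability at most $Cn^{1+1/d}\Lip(h)$ (Theorem~\ref{thm:stability}).
\item \emph{Estimation and prediction.} A bilinear cost is recovered in expected time $O(n)$ with error $O(1/n)$, which is the minimax rate for $d\ge3$ (Theorems~\ref{thm:bilinear} and~\ref{thm:minimax}). The learned cost predicts the exact optimal matching of a new market of size $m=o(n^{d/(d+1)})$ with different marginals (Corollary~\ref{cor:predict}).
\end{itemize}
We do not decide the borderline order $k=d+2$, and for $d=2$ our bilinear bounds differ by $\sqrt{\log n}$. The restriction $d\ge2$ is necessary, because on the line every cost with $\partial_{xy}c<0$ produces the sorted matching.

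\paragraph{Organization}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:framework} proves the recovery theorem and its converse. Section~\ref{sec:algorithm} gives the algorithm for bilinear costs and its guarantees, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:tube} contains a displacement estimate used only in Theorem~\ref{thm:invisible}.

\section{Related Work}
\label{sec:related}

\paragraph{Cost Learning for Regularized OT}
Convex formulations were developed by \citet{dupuy2014}, \citet{ma2020} and \citet{carlier2023}, and finite-sample guarantees by \citet{andrade2024}. In that model the data are independent pairs drawn from an entropic plan, and parameters are estimated at rate $n^{-1/2}$. Our rate $1/n$ concerns a different observation, in which the individuals are random and their matching is exactly optimal.

\paragraph{Cost Learning for Unregularized OT}
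\citet{stuart2020} take a Bayesian approach. \citet{gonzalez2024} characterize identifiability on finite spaces, where a single extreme plan is the least informative observation. The closest result to ours is due to \citet{peyre2026}. They show that a smooth population plan identifies a bilinear cost if the Hessians of its potential span the symmetric matrices. They also show that identification fails for elliptical marginals with a common base and for uniquely optimal discrete plans. Theorem~\ref{thm:bilinear} needs no spanning condition. It shows that the ambiguity left by a discrete plan has size $O(1/n)$, even for uniform distributions on ellipsoids. The use of pairwise exchange inequalities for estimation goes back to the matching maximum score estimator of \citet{fox2018}. What is new here is the analysis of how tight these inequalities are in a random optimal matching.

\paragraph{Riemannian Metric Learning}
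\citet{zhai2025} prove that the optimal maps between all pairs of absolutely continuous measures determine a metric on a closed manifold up to a constant. Corollary~\ref{cor:metric} reaches this conclusion asymptotically from one finite matching, on a convex domain where the squared distance is smooth and twisted. The mixed Hessian that we recover is the pseudo-Riemannian metric of \citet{kim2010}.

\paragraph{Random Matching}
The size of the optimal cost has been studied since \citet{ajtai1984}. For independent cost entries, \citet{mordant2026} also works on the set of inputs for which a given permutation is optimal. Our counting argument is modeled on the pattern theorem of \citet{kesten1963} for self-avoiding walks. The stability bound is related to isolation estimates in smoothed analysis \citep{beier2006,friedlander2026}, which randomize the cost coefficients rather than the points. Lemma~\ref{lem:convex} is standard convex analysis \citep[see][]{alberti1992}. Appendix~\ref{app:tube} is in the spirit of the large-scale regularity theory of \citet{goldman2021a}, and uses a blow-up argument in the manner of \citet{simon1997}.

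\section{Proposed Framework}
\label{sec:framework}

\subsection{Preliminaries on Optimal Matching}

Throughout, $d\ge2$, the sets $X,Y\subset\R^d$ are compact and convex with nonempty interior, and $\mu,\nu$ have densities on them between $1/\Lambda$ and $\Lambda$. We put
\[
Z=X\times Y,\qquad r=n^{-1/d}.
\]
Balls are closed, $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, and smooth means $C^\infty$ up to the boundary. The positive constants $C$ and $\kappa$ may change from line to line. They depend on $d,X,Y,\Lambda$ and on the objects fixed in each statement, but never on $n$.

\begin{definition}
A cost $c\in C^3(Z)$ is \emph{admissible} if its derivatives of orders $1,2,3$ have norm at most $\Lambda$ and it satisfies the twist conditions
\[
|\nabla_xc(x,y)-\nabla_xc(x,y')|\ge|y-y'|/\Lambda,\qquad
|\nabla_yc(x,y)-\nabla_yc(x',y)|\ge|x-x'|/\Lambda.
\]
\end{definition}

The true cost $c$ is always admissible. Its mixed Hessian $M_c:=-\nabla^2_{xy}c$ then has a bounded inverse. The entries of $\nabla^{k-2}M_c$ are the \emph{mixed derivatives of order $k$}. They are unaffected by adding $\alpha(x)+\beta(y)$ to $c$. For $z=(x,y)$ and $z'=(x',y')=z+(a,b)$, the cost of an exchange is
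\begin{equation}\label{eq:cross}
\begin{aligned}
\Delta_c(z,z')&:=c(x,y')+c(x',y)-c(x,y)-c(x',y')\\
&\phantom{:}=\int_0^1\!\!\int_0^1a^\top M_c(x+sa,y+tb)\,b\,ds\,dt .
\end{aligned}
\end{equation}

By twist, ties in \eqref{eq:assignment} have probability zero. We write $\omega=\{z_i=(x_i,y_i):i\le n\}$ for the set of matched pairs. A finite set of pairs is \emph{cyclically monotone} if no rematching lowers its cost. By linear programming duality, this holds if and only if there are potentials $u_i,v_j$ whose \emph{slacks} satisfy
\[
S_{ij}:=c(x_i,y_j)-u_i-v_j\ge0,\qquad S_{ii}=0 .
\]
For $\omega$ we take the potentials of least Euclidean norm. Note that $S_{ij}+S_{ji}=\Delta_c(z_i,z_j)$.

\begin{definition}
A cost $c'$ is \emph{compatible} with $\omega$ if $\Delta_{c'}(z,z')\ge0$ for all $z,z'\in\omega$ with $|z-z'|\le r$.
\end{definition}

Every cost for which the observed matching is optimal is compatible with it.

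To describe the law of $\omega$, let $\qq=n^2\mu\otimes\nu$, and define a measure $\mm$ on finite subsets of $Z$ by
\[
\int f\,d\mm=\sum_{k\ge0}\frac1{k!}\int f(\{z_1,\dots,z_k\})\,d\qq^{k}.
\]
Directly from this definition,
\begin{equation}\label{eq:mecke}
\int\sum_{\substack{z_1,\dots,z_k\in\xi\\ \text{distinct}}}f(\xi;z_1,\dots,z_k)\,\mm(d\xi)
=\iint f(\zeta\cup\{z_1,\dots,z_k\};z_1,\dots,z_k)\,d\qq^k\,\mm(d\zeta).
\end{equation}
Let $\Mcal_k$ be the collection of cyclically monotone sets of size $k$. For samples of size $k$, exactly one permutation is optimal, and all are equally likely to be. Thus $k$ independent pairs with law $\mu\otimes\nu$ are cyclically monotone with probability $1/k!$. Conditioned on this event, they have the law of the optimally matched pairs. Hence
\begin{equation}\label{eq:law}
\Prob(\omega\in\cdot\,)=\frac{\mm(\,\cdot\cap\Mcal_n)}{\mm(\Mcal_n)},\qquad
\mm(\Mcal_k)=\Big(\frac{n^k}{k!}\Big)^2\le\mm(\Mcal_n)\quad\text{for all }k .
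\end{equation}
The last inequality will allow us to add and remove pairs freely.

\begin{lemma}\label{lem:convex}
Let $\varphi:\R^d\to\R$ be convex and Lipschitz, and let the measure $\hh$ be its Laplacian. Then $\hh(B(0,R))\le C\Lip(\varphi)R^{d-1}$, and
\begin{equation}\label{eq:convex}
\varphi(x+e)-\varphi(x)-p\cdot e\le C\rho^{2-d}\,\hh(B(x,2\rho))\qquad\text{for }p\in\partial\varphi(x),\ |e|\le\rho .
\end{equation}
Moreover, the set of $x\in B(0,R)$ where $\partial\varphi(x)$ has diameter at least $a$ has Hausdorff measure $\Hcal^{d-1}$ at most $C_R\Lip(\varphi)/a$.
\end{lemma}
\begin{proof}
The first bound follows from the divergence theorem. The left side $\psi(e)$ of \eqref{eq:convex} is convex and nonnegative, and $\psi(0)=0$. By subharmonicity, its maximum over $|e|\le\rho$ is at most $C$ times its average over $|e|=2\rho$. On that sphere, $\psi$ is at most $2\rho$ times its radial derivative, and the divergence theorem gives \eqref{eq:convex}. For nonsmooth $\varphi$, mollify and pass to the limit.

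At each point of the last set, \eqref{eq:convex} gives $\hh(B(x,2\rho))\ge\kappa a\rho^{d-1}$. For $\rho\le1$, a maximal $5\rho$-separated subset therefore has at most $C_R\Lip(\varphi)/(a\rho^{d-1})$ points. The balls of radius $5\rho$ around these points cover the set. Let $\rho\to0$.
\end{proof}

\subsection{Local Patterns in an Optimal Matching}

Given constants $L,N\ge1$, call $z_i\in\omega$ \emph{good} if $B(z_i,r)\subset Z$, the ball $B(z_i,Lr)$ contains at most $N$ points of $\omega$, and every $z_j$ outside that ball satisfies
\begin{equation}\label{eq:good}
S_{ij}\ge\frac{r|y_i-y_j|}{2\Lambda}\ge\frac{r^2}{2\Lambda},\qquad
S_{ji}\ge\frac{r|x_i-x_j|}{2\Lambda}\ge\frac{r^2}{2\Lambda}.
\end{equation}
Let $G\subset\omega$ be the set of good points.

\begin{lemma}\label{lem:good}
For every $\theta\in(0,1)$ there are $L$ and $N$ such that, for large $n$, we have $\#G\ge(1-\theta)n$ with probability at least $1-2e^{-n}$.
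\end{lemma}
\begin{proof}
Tile $\R^d$ by cubes of side $r$. At most $Cn$ of them meet $X$. The probability that some union of at most $\epsilon n$ cubes contains at least $\theta n/2$ of the $x_i$ is at most $2^{Cn}2^n(\Lambda\epsilon)^{\theta n/2}$. Fix $\epsilon$ so that this is at most $e^{-n}$, and likewise for the $y_i$. It now suffices to prove a deterministic statement: $z_i$ is good unless $x_i$ or $y_i$ lies in one of at most $\epsilon n$ exceptional cubes on its own side. These cubes may depend on $\omega$.

The functions $\varphi_j(x)=\frac\Lambda2|x|^2-c(x,y_j)+v_j$ are convex on $X$, and $\varphi_j(x_i)=\varphi_i(x_i)-S_{ij}$. Let $\varphi$ be the maximum of the tangent planes of all the $\varphi_j$ at all the $x_i$. It is convex and $C$-Lipschitz on $\R^d$, with $\varphi(x_i)=\varphi_i(x_i)$ and $\nabla\varphi_i(x_i)\in\partial\varphi(x_i)$. Apply \eqref{eq:convex} with $e$ of length $\rho$ in the direction of $\nabla\varphi_j(x_i)-\nabla\varphi_i(x_i)$. By twist,
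\[
\rho|y_i-y_j|/\Lambda-S_{ij}\le C\rho^{2-d}\,\hh(B(x_i,2\rho)).
\]
For $r\le\rho\le1$, the sum of $\hh(Q+B(0,2\rho))$ over the cubes $Q$ meeting $X$ is at most $C(\rho/r)^d=Cn\rho^d$. Hence there is $K\ge1$, independent of $\rho$, such that
\begin{equation}\label{eq:slack}
S_{ij}\ge\rho|y_i-y_j|/\Lambda-K\rho^2\qquad\text{for all }j,
\end{equation}
unless $x_i$ lies in one of at most $\epsilon n/4$ cubes. Discard these cubes for $\rho=r$ and for $\rho=4\Lambda^3Kr$. Do the same with the roles of $x$ and $y$ exchanged.

Let $z_i$ be a remaining point, and suppose $|x_i-x_j|\le2\Lambda Kr$. By \eqref{eq:cross},
\[
S_{ij}\le\Delta_c(z_i,z_j)\le2\Lambda^2Kr|y_i-y_j|.
\]
Comparing with \eqref{eq:slack} at $\rho=4\Lambda^3Kr$ gives $|y_i-y_j|\le8\Lambda^4K^2r$. Thus $|z_i-z_j|\le Lr$, where $L:=10\Lambda^4K^2$. By symmetry, $|z_i-z_j|>Lr$ forces both $|x_i-x_j|$ and $|y_i-y_j|$ to exceed $2\Lambda Kr$. Then \eqref{eq:slack} at $\rho=r$ and its mirror image give \eqref{eq:good}.

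Finally, at most $CL^dn/N$ cubes lie within distance $Lr$ of more than $N$ of the $x_j$. This is at most $\epsilon n/4$ for large $N$. Only $o(n)$ cubes lie within distance $r$ of $\partial X$ or $\partial Y$. Discard these cubes as well.
\end{proof}

Fix $\theta$, the corresponding $L$ and $N$, and $\tau=1/(12\Lambda^2)$. Call a set \emph{separated} if its points are more than $Lr$ apart.

\begin{lemma}\label{lem:replace}
Let $I\subset G$ be separated. For each $z\in I$, delete all points of $\omega$ in $B(z,Lr)$, and insert any two points $z',z''\in B(z,\tau r)$ with $\Delta_c(z',z'')\ge0$. The resulting set is cyclically monotone.
\end{lemma}
\begin{proof}
Divide the new set into clusters. Cluster $k$ is $\{z_k\}$ if $z_k$ is retained, and it is the inserted couple if $z_k\in I$. To a point $(x,y)$ of cluster $k$, assign the potentials
\[
c(x,y_k)-v_k+\alpha\qquad\text{and}\qquad c(x_k,y)-u_k+\beta .
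\]
For retained points take $\alpha=\beta=0$, which gives their old potentials. For an inserted couple, put $e(x,y)=-\Delta_c(z_k,(x,y))$ and take
\[
\alpha'=e(x',y'),\quad\alpha''=e(x'',y'),\quad\beta'=0,\quad\beta''=e(x'',y'')-e(x'',y').
\]
The slacks inside this cluster are $e-\alpha-\beta$. They vanish, except for the one between $x'$ and $y''$, which equals $\Delta_c(z',z'')\ge0$. By \eqref{eq:cross}, $|\alpha|\le\Lambda\tau^2r^2$ and $|\beta|\le2\Lambda\tau^2r^2$.

Now take $x$ from cluster $k$ and $y$ from cluster $l\ne k$. If both clusters are retained points, the slack is $S_{kl}\ge0$. In general it is $\Phi(x,y)-\alpha-\beta$, where
\[
\Phi(x,y)=c(x,y)-c(x,y_k)-c(x_l,y)+v_k+u_l .
\]
We have $\Phi(x_k,y_l)=S_{kl}$, $|\nabla_x\Phi|\le\Lambda|y-y_k|$ and $|\nabla_y\Phi|\le\Lambda|x-x_l|$. The slack is therefore at least
\[
S_{kl}-\Lambda|x-x_k||y_k-y_l|-\Lambda|y-y_l||x_k-x_l|-4\Lambda\tau^2r^2 .
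\]
Suppose $z_k\in I$ or $z_l\in I$, so that $|z_k-z_l|>Lr$. The first subtracted term vanishes unless $z_k\in I$, and the second vanishes unless $z_l\in I$. By \eqref{eq:good}, each of the three subtracted terms is at most $S_{kl}/6$. So all slacks are nonnegative.
\end{proof}

\begin{theorem}[Occurrence of patterns]\label{thm:pattern}
There is $\kappa>0$ with the following property. Let $W\subset Z^2$ be any Borel set on which $\Delta_c\ge0$, and put
\[
p(z)=r^{-4d}\vol\big(W\cap B(z,\tau r)^2\big).
\]
Let $\Ncal$ be the event that no two distinct points of $\omega$ form a couple in $W$. Then
\[
\E\Big[\one_{\Ncal}\exp\Big(\kappa\sum_{z\in G}p(z)\Big)\Big]\le2 .
\]
\end{theorem}
\begin{proof}
We may assume that $|z'-z''|\le2\tau r$ on $W$, since this restriction preserves $p$ and enlarges $\Ncal$. Let $e_s(\omega)$ be the sum of $\prod_{z\in I}p(z)$ over the separated sets $I\subset G$ of size $s$. We first show that
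\begin{equation}\label{eq:es}
\E[\one_\Ncal\,e_s]\le C_1^s,\qquad\text{where }C_1=2\Lambda^4be^b
\end{equation}
and $b$ is a constant with $\qq(B(z,Lr))\le b$ for all $z$ and $n$.

Given $I=\{z_1,\dots,z_s\}$, write $\omega=I\cup\xi\cup\zeta$. Here $\xi$ consists of the other points in $\bigcup_aB(z_a,Lr)$, and $\zeta$ is the rest. By \eqref{eq:mecke} and \eqref{eq:law}, the quantity $\mm(\Mcal_n)\E[\one_\Ncal e_s]$ is a sum over $k=\#\xi$ of integrals over $(I,\xi,\zeta)$ with respect to $\frac{\qq^s}{s!}\otimes\frac{\qq^k}{k!}\otimes\mm$. Since $p(z)\le\Lambda^4\qq^2(W\cap B(z,\tau r)^2)$, each factor $p(z_a)$ is at most $\Lambda^4$ times a further integral over a couple $(z_a',z_a'')\in W\cap B(z_a,\tau r)^2$.

On the domain of integration, Lemma~\ref{lem:replace} gives
\[
\omega':=\zeta\cup\{z_a',z_a'':a\le s\}\in\Mcal_{n+s-k}.
\]
Up to order, the inserted couples are the only couples of $\omega'$ in $W$. Indeed, $\zeta$ contains none, and an inserted point is more than $2\tau r$ away from all other clusters. Thus a given $\omega'$ arises from at most $2^ss!$ lists $(z_a',z_a'')_{a\le s}$.

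Integrate first over $\xi$, whose points lie in a set of $\qq$-measure at most $sb$. Next integrate over each $z_a\in B(z_a',\tau r)$. Finally, apply \eqref{eq:mecke} to $\zeta$ and the inserted points. This yields
\[
\mm(\Mcal_n)\,\E[\one_\Ncal e_s]\le\sum_{k=0}^{n-s}\Lambda^{4s}\,\frac{(sb)^k}{k!}\,\frac{b^s}{s!}\,2^ss!\;\mm(\Mcal_{n+s-k}),
\]
and \eqref{eq:es} follows from \eqref{eq:law}.

Each good point has at most $N-1$ other points within distance $Lr$. Greedy coloring therefore splits $G$ into $N$ separated sets. One of them, say $H$, carries at least a fraction $1/N$ of $\sum_Gp$. Since $p\le C$, for small $\kappa$ we have
\[
\exp\Big(\kappa\sum_{z\in G}p(z)\Big)\le\prod_{z\in H}\Big(1+\frac{p(z)}{2C_1}\Big)\le\sum_{s\ge0}\frac{e_s}{(2C_1)^s}.
\]
Taking expectations on $\Ncal$ and using \eqref{eq:es} completes the proof.
\end{proof}

\subsection{What One Matching Determines}

In this subsection $c$ is smooth, and $\Ccal$ is a family of candidate costs that is bounded in $C^m(Z)$ for every $m$. For $B(z,\tau r)\subset Z$, we measure the local error of a candidate by
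\[
\delta_z(c')=\min_{\lambda\ge0}\ \sup_{B(z,\tau r)}|M_{c'}-\lambda M_c| .
\]
Both $\delta_z(c')$ and the minimizing $\lambda$ are bounded on $\Ccal$. Since $r^d=1/n$, interpolation between the derivatives of orders $0$ and $d$ on a ball gives, for that $\lambda$,
\begin{equation}\label{eq:interp}
r^j\sup_{B(z,\tau r)}|\nabla^j(M_{c'}-\lambda M_c)|\le C\big(\delta_z(c')+1/n\big),\qquad0\le j\le d .
\end{equation}
The next lemma produces patterns that refute a wrong candidate.

\begin{lemma}\label{lem:witness}
There is $\kappa_0\in(0,1]$ such that, for large $n$, the following holds. If $c'\in\Ccal$, $B(z,\tau r)\subset Z$ and $\delta:=\delta_z(c')\ge1/n$, then
\[
\vol\big\{(z',z'')\in B(z,\tau r)^2:\ \Delta_c(z',z'')\ge0,\ \Delta_{c'}(z',z'')\le-\kappa_0\delta r^2\big\}\ge\kappa_0\delta r^{4d}.
\]
\end{lemma}
\begin{proof}
It suffices to show that any sequence of such $(n,c',z)$ with $n\to\infty$ has a subsequence along which the bound holds with some positive constant. With the minimizing $\lambda$, define
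\[
M(w)=M_c(z+rw),\qquad F(w)=\delta^{-1}(M_{c'}-\lambda M_c)(z+rw),\qquad|w|\le\tau .
\]
By \eqref{eq:interp}, $F$ is bounded in $C^2$. Along a subsequence, $M\to M_0$ and $F\to F_0$ in $C^1$, where $M_0$ is a constant invertible matrix and $\sup|F_0|=1$. Write $z'=z+rw$ and $z''=z'+r(a,b)$, with $w$ interior and $(a,b)$ small. By \eqref{eq:cross},
\begin{equation}\label{eq:rescaled}
r^{-2}\Delta_c=a^\top\overline Mb,\qquad r^{-2}\Delta_{c'}=\lambda\,a^\top\overline Mb+\delta\,a^\top\overline Fb,
\end{equation}
where a bar denotes the average over $w+(sa,tb)$, $s,t\in[0,1]$.

\emph{Case 1: $F_0(w_0)$ is not a multiple of $M_0$ for some interior $w_0$.} Then $M_0^{-1}F_0(w_0)$ is not scalar, so there is $b_0$ such that $F_0(w_0)b_0$ and $M_0b_0$ are linearly independent. Choose $a_0$ with $a_0^\top M_0b_0=0$ and $a_0^\top F_0(w_0)b_0<0$. After shrinking $a_0$ and $b_0$, there are $\gamma>0$ and a fixed neighborhood of $(w_0,a_0,b_0)$ on which $a^\top\overline Fb\le-2\gamma$ for large $n$.

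The function $a^\top\overline Mb$ converges in $C^1$ to $a^\top M_0b$, which vanishes at $(w_0,a_0,b_0)$ and has nonzero gradient there. For a small fixed $\kappa$, the part of the neighborhood where $0\le a^\top\overline Mb\le\kappa\delta$ therefore has volume at least a constant times $\delta$. If also $\lambda\kappa\le\gamma$, then \eqref{eq:rescaled} gives $\Delta_c\ge0$ and $\Delta_{c'}\le-\gamma\delta r^2$ on this part.

\emph{Case 2: $F_0=\ell M_0$ for a scalar function $\ell$.} As a $C^1$ limit of mixed Hessians, $F_0$ satisfies $\partial_{x_k}(F_0)_{ij}=\partial_{x_i}(F_0)_{kj}$. That is,
\[
(\partial_{x_k}\ell)(M_0)_{ij}=(\partial_{x_i}\ell)(M_0)_{kj}\qquad\text{for all }i,j,k.
\]
Since $d\ge2$ and the rows of $M_0$ are independent, $\nabla_x\ell=0$. The columns give $\nabla_y\ell=0$ in the same way. So $\ell$ is a nonzero constant.

For fixed $t\in(0,1)$, the factor $\lambda+t\delta\ell$ has error $(1-t+o(1))\delta<\delta$. By minimality of $\lambda$, this factor must be negative for large $n$. Hence $\ell<0$ and $\lambda/\delta\to0$. By \eqref{eq:rescaled}, $r^{-2}\Delta_c\to a^\top M_0b$ and $(\delta r^2)^{-1}\Delta_{c'}\to\ell\,a^\top M_0b$. Both required inequalities then hold on a fixed open set where $a^\top M_0b$ is bounded below by a positive constant. Since $\delta\le C$, this suffices.
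\end{proof}

\begin{proposition}\label{prop:master}
Let $n$ be large, $\epsilon\ge1/n$ and $t>0$. Suppose $\Ccal'\subset\Ccal$ is covered by $J$ balls of radius $\epsilon$, centered in $\Ccal$, for the seminorm $\sup_Z|M_{c'}|$. With probability at least $1-2Je^{-t}$, every compatible $c'\in\Ccal'$ satisfies
\begin{equation}\label{eq:master}
\sum_{z\in G}\delta_z(c')\le C_2(n\epsilon+t),
\end{equation}
where $C_2$ does not depend on $\Ccal'$, $\epsilon$ or $t$.
\end{proposition}
\begin{proof}
For each center $\bar c$, apply Theorem~\ref{thm:pattern} to
\[
W=\{(z',z''):\ |z'-z''|\le r,\ \Delta_c(z',z'')\ge0,\ \Delta_{\bar c}(z',z'')<-\epsilon r^2\}.
\]
By Markov's inequality, outside an event of probability $2e^{-t}$, the event $\Ncal$ implies $\sum_Gp\le t/\kappa$. If a compatible $c'$ lies within $\epsilon$ of $\bar c$, then $\Ncal$ holds by \eqref{eq:cross}. Lemma~\ref{lem:witness} gives $p(z)\ge\kappa_0\delta_z(\bar c)$ whenever $\delta_z(\bar c)>\epsilon/\kappa_0$. Hence $\delta_z(c')\le\epsilon+(\epsilon+p(z))/\kappa_0$ for every $z\in G$. Sum over $G$ and take a union bound over the centers.
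\end{proof}

By twist, the population plan $\pi^*$ is unique \citep[Chapter 10]{villani2009}. Let $\Gamma$ be its support. In almost sure statements, the samples for different $n$ are initial segments of two infinite sequences.

\begin{theorem}[Recovery]\label{thm:recovery}
Let $c$ be smooth and admissible, and let $\Ccal$ be bounded in $C^m(Z)$ for every $m$.
\begin{enumerate}
\item[(i)] Let $\theta,\epsilon\in(0,1)$. For large $n$, with probability at least $1-n^{-2}$, every compatible $c'\in\Ccal$ has the following property. For all but $\theta n$ of the pairs $z_i$, there is $\lambda_i\ge0$ such that
\begin{equation}\label{eq:rates}
|\nabla^{k-2}(M_{c'}-\lambda_iM_c)(z_i)|\le n^{-(d+2-k)/d+\epsilon},\qquad2\le k\le d+1 .
\end{equation}
\item[(ii)] Almost surely, the following holds. Suppose that, along some subsequence, $c_n\in\Ccal$ is compatible with the $n$th matching and $c_n\to c'$ in $C^\infty$. Then on each connected component of $\Gamma$ there is a constant $\lambda\ge0$ such that all mixed derivatives of $c'-\lambda c$ of order at most $d+1$ vanish there.
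\end{enumerate}
\end{theorem}
\begin{proof}
(i) At radius $1/n$, the family $\Ccal$ has a cover with $\log J\le C_mn^{2d/m}$ for every $m$ \citep[Theorem 2.7.1]{vaart1996}. Thus $\log J\le n^{\epsilon/2}$ for large $n$. Use Lemma~\ref{lem:good} with $\theta/2$, and Proposition~\ref{prop:master} with $t=2n^{\epsilon/2}$. With the stated probability, $\#G\ge(1-\theta/2)n$, and $\sum_G\delta_z(c')\le Cn^{\epsilon/2}$ for every compatible $c'$. So all but $\theta n$ pairs are good and satisfy $\delta_{z_i}(c')\le Cn^{-1+\epsilon/2}$. Now apply \eqref{eq:interp} with $j=k-2$.

(ii) Fix $\epsilon<1/d$. By the Borel--Cantelli lemma, almost surely the conclusion of (i) holds for every rational $\theta$ and all large $n$. The empirical measure of $\omega$ also converges weakly to $\pi^*$ almost surely \citep[Theorem 5.20]{villani2009}.

Let $z\in\Gamma$. Every neighborhood of $z$ eventually contains a fixed positive fraction of $\omega$, and hence a point satisfying \eqref{eq:rates} for $c_n$. The factors $\lambda_i$ are bounded. Letting $n\to\infty$ and then shrinking the neighborhood, we obtain $\lambda_z\ge0$ with
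\begin{equation}\label{eq:jet}
\nabla^jM_{c'}(z)=\lambda_z\nabla^jM_c(z),\qquad0\le j\le d-1 .
\end{equation}
Extend $\ell=\tr(M_c^{-1}M_{c'})/d$ to a smooth function on $\R^{2d}$. The cases $j=0,1$ of \eqref{eq:jet} give $\ell(z)=\lambda_z$ and $\nabla\ell(z)=0$ on $\Gamma$. By Sard's theorem, $\ell(\Gamma)$ has measure zero. So $\ell$ is constant on each connected component of $\Gamma$.
\end{proof}

Every sequence in $\Ccal$ has a convergent subsequence, so (ii) applies to any rule that selects a compatible candidate. If the candidates are admissible, then $\lambda>0$. For $d\ge3$, the recovered derivatives include all those in the Ma--Trudinger--Wang curvature tensor on $\Gamma$.

\begin{corollary}[Ground metric]\label{cor:metric}
Let $X=Y$ and $\mu=\nu$. Suppose that $\Ccal$ consists of admissible costs $\frac12\dist_{g'}^2$, where the Riemannian metrics $g'$ are normalized by $\tr g'(x_0)=1$ at a fixed point. Suppose that $c=\frac12\dist_g^2\in\Ccal$. Then, almost surely, every sequence of compatible metrics $g_n$ from this family converges to $g$ in $C^\infty(X)$.
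\end{corollary}
\begin{proof}
Here $\Gamma$ is the diagonal, which is connected. The mixed Hessian $M$ of $\frac12\dist_{g'}^2$ at $(x,x)$ is $g'(x)$. By Theorem~\ref{thm:recovery}(ii), every limit point of $g_n$ is a constant multiple of $g$, and the normalization makes this constant $1$.
\end{proof}

In this example the population plan is the same for all metrics. All the information comes from the sampling fluctuations.

\subsection{What One Matching Does Not Determine}

Two permutations \emph{differ by a cycle} if the pairs of the first that are not in the second can be listed as $(x_1,y_1),\dots,(x_k,y_k)$, with $k\ge2$, so that the second matches $x_i$ to $y_{i-1}$. Indices are taken modulo $k$. The length of the cycle is
\[
\len=\sum_{i=1}^k\big(|x_i-x_{i-1}|+|y_i-y_{i-1}|\big).
\]

\begin{theorem}[Stability of the permutation]\label{thm:stability}
Suppose that $c_t=c+th$ is admissible for all $t\in[0,1]$, and let $\sigma_0,\sigma_1$ be the optimal permutations for $c_0,c_1$. For every $\epsilon>0$, with probability at least $1-C\epsilon n^{1+1/d}$, either $\sigma_0=\sigma_1$, or some $\sigma'$ differs from $\sigma_0$ by a cycle and satisfies
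\begin{equation}\label{eq:jump}
\epsilon(\len+r)<h[\sigma_0]-h[\sigma']\le h[\sigma_0]-h[\sigma_1].
\end{equation}
Here $C$ depends only on $d,X,Y,\Lambda$. In particular,
\begin{equation}\label{eq:stability}
\Prob(\sigma_c\ne\sigma_{c+h})\le Cn^{1+1/d}\Lip(h).
\end{equation}
\end{theorem}
\begin{proof}
Since $h[\sigma_0]-h[\sigma']\le\Lip(h)\,\len$, the choice $\epsilon=\Lip(h)$ rules out \eqref{eq:jump}. So \eqref{eq:stability} follows from the first claim.

Almost surely, the optimizers at $t=0$ and $t=1$ are unique. Suppose they differ, and let $t\in(0,1)$ be the last time at which $\sigma_0$ is optimal. Another permutation is also optimal at that time. Its difference from $\sigma_0$ splits into cycles, whose effects on the cost $c_t$ are nonnegative and sum to zero. Hence some $c_t$-optimal $\sigma'$ differs from $\sigma_0$ by one cycle, and
\[
0<c[\sigma']-c[\sigma_0]=t\,(h[\sigma_0]-h[\sigma']).
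\]
Adding the optimality inequalities for $\sigma'$ at time $t$ and for $\sigma_1$ at time $1$ gives $h[\sigma']\ge h[\sigma_1]$. It remains to bound the probability that $h[\sigma_0]-h[\sigma']\le\epsilon(\len+r)$. Call a cycle with $k$ pairs \emph{short} if $\len\le\beta kr$, and \emph{long} otherwise. The small constant $\beta\le1$ is chosen below.

\emph{Short cycles.} In this case $\omega$ contains distinct points $z_1,\dots,z_k$ with
\begin{equation}\label{eq:short}
\len\le\beta kr,\qquad\Big|\sum_{i=1}^k\big(c(x_i,y_{i-1})-c(x_i,y_i)\big)\Big|\le s:=2k\epsilon r .
\end{equation}
Removing $z_2,\dots,z_k$ leaves a set in $\Mcal_{n-k+1}$. By \eqref{eq:mecke} and \eqref{eq:law}, the expected number of such tuples is at most
\begin{equation}\label{eq:tuples}
n\sup_{z_1}\ \qq^{k-1}\{(z_2,\dots,z_k):\eqref{eq:short}\text{ holds}\}.
\end{equation}
Bound the indicator of the first condition in \eqref{eq:short} by
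\[
e^k\prod_{i=2}^k\exp\Big(-\frac{|x_i-x_{i-1}|+|y_i-y_{i-1}|}{\beta r}\Big).
\]
The second condition involves $x_k$ only through $c(x_k,y_{k-1})-c(x_k,y_k)$. With $a=|y_k-y_{k-1}|$, this function of $x_k$ has gradient of norm at least $a/\Lambda$ and Hessian of norm at most $\Lambda a$. If $\beta$ is small, then on the intersection of $X$ with any cube of side $\beta r$, one of its partial derivatives has modulus at least $a/(2\Lambda\sqrt d)$. The second condition therefore holds on a part of this intersection of volume at most $C(\beta r)^{d-1}s/a$.

Summing over cubes with the exponential weight bounds the Lebesgue integral over $x_k$ by $C(\beta r)^{d-1}s/a$. Since $d\ge2$, the weighted integral of $1/a$ over $y_k$ is at most $C(\beta r)^{d-1}$. Each of $z_{k-1},\dots,z_2$ then contributes $C(\beta r)^{2d}$. The density of $\qq$ is at most $\Lambda^2r^{-2d}$, so \eqref{eq:tuples} is at most
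\[
C^k\beta^{2d(k-1)-2}\,\epsilon n/r,
\]
with $C$ independent of $\beta$. Fix $\beta$ so that the sum over $k\ge2$ converges. Short cycles then contribute at most $C\epsilon n/r$.

\emph{Long cycles.} Regard the $2n$ sample points and $t$ as variables. Let $\Sigma$ be the set of interior points of $X^n\times Y^n\times[0,1]$ at which two $c_t$-optimal permutations $\sigma,\sigma'$ differ by a long cycle and satisfy $|h[\sigma]-h[\sigma']|\le\epsilon(\len+r)$. We must bound the probability of the projection of $\Sigma$ to $X^n\times Y^n$.

Split $\Sigma$ into finitely many disjoint Borel pieces, on each of which one choice of $(\sigma,\sigma')$ works. On such a piece put $f=c_t[\sigma']-c_t[\sigma]$. For each of the $2n$ sample points $\xi$, let $\Sigma_\xi$ be the part of $\Sigma$ where its partners under $\sigma$ and $\sigma'$ are at least $\beta r/4$ apart. Each of the $2k$ terms of $\len$ is the distance between the two partners of one sample point. The terms below $\beta r/4$ sum to less than $\len/2$. By twist,
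\[
|\partial_tf|\le\epsilon(1+1/\beta)\,\len\le C\epsilon\sum_\xi\one_{\Sigma_\xi}|\nabla_\xi f|,
\]
and the last sum is positive. So each piece lies in the $C^1$ hypersurface $\{f=0,\ \nabla f\ne0\}$.

Let $q$ be the joint density of the samples. Apply the area formula to the projection that forgets $t$, and then the coarea formula to the projection that forgets $\xi$. The probability in question is at most
\begin{align*}
\int_\Sigma q\,\frac{|\partial_tf|}{|\nabla f|}\,d\Hcal^{2nd}
&\le C\epsilon\sum_\xi\int_{\Sigma_\xi}q\,\frac{|\nabla_\xi f|}{|\nabla f|}\,d\Hcal^{2nd}
=C\epsilon\sum_\xi\int\Big(\int_{\Sigma_\xi(w)}q\,d\Hcal^{d-1}\Big)dw .
\end{align*}
Here $w$ consists of $t$ and the other $2n-1$ points, and $\Sigma_\xi(w)$ is the corresponding slice.

For fixed $w$, the function $\xi\mapsto\frac\Lambda2|\xi|^2-\min_\sigma c_t[\sigma]$ is convex and $C$-Lipschitz, and it extends to $\R^d$ with these properties. At each point of the slice, twist gives two subgradients at least $\beta r/(4\Lambda)$ apart. By Lemma~\ref{lem:convex}, $\Hcal^{d-1}(\Sigma_\xi(w))\le C/r$. The density of $\xi$ is at most $\Lambda$, and the other densities integrate to one. Thus long cycles also contribute at most $C\epsilon n/r=C\epsilon n^{1+1/d}$.
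\end{proof}

For the converse to Theorem~\ref{thm:recovery}, assume that $\partial X$ is $C^1$, that $\mu$ has a continuous density, and that $T:X\to Y$ is a smooth diffeomorphism pushing $\mu$ to $\nu$.

\begin{definition}
A smooth cost $c$ is \emph{regular for $T$} if there are smooth $\alpha,\beta$ such that $\bar c(x,y):=c(x,y)-\alpha(x)-\beta(y)$ satisfies
\[
\kappa|y-T(x)|^2\le\bar c(x,y)\le C|y-T(x)|^2 .
\]
\end{definition}

In this case $\Gamma$ is the graph of $T$. The condition holds when $\mu=\nu$ for every smooth cost comparable to $|x-y|^2$. It also holds for the quadratic cost with smooth positive densities on smooth uniformly convex domains \citep{caffarelli1996}.

\begin{theorem}[Limits of recovery]\label{thm:invisible}
Under the preceding assumptions, let $c$ be admissible and regular for $T$.
\begin{enumerate}
\item[(i)] Let $k\ge2$ be an integer, and let $h$ be smooth, with $|h|\le C|y-T(x)|^k$ and $\bar c+h\ge\kappa|y-T(x)|^2$. For every $\epsilon>0$, uniformly in $\delta\in[0,1]$,
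\[
\Prob(\sigma_c\text{ is not the unique optimizer for }c+\delta h)\le\delta\,n^{(d+2-k)/d+\epsilon}+o(1).
\]
\item[(ii)] Let $c'$ also be regular for $T$. Suppose that, for some $\lambda>0$, all mixed derivatives of $c'-\lambda c$ of order at most $d+2$ vanish on $\Gamma$. Then $\Prob(\sigma_{c'}=\sigma_c)\to1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We may assume $\delta\le n^{-(d+2-k)/d}$, since otherwise the bound exceeds one. Let $D=n^{-1/d+\epsilon'}$ with $\epsilon'>0$ small. Let $\chi$ be a smooth, compactly supported function equal to $1$ on the unit ball, and put
\[
h_n(x,y)=h(x,y)\,\chi\big((y-T(x))/D\big).
\]
The derivatives of $h$ of order less than $k$ vanish on $\Gamma$, so $|\nabla^jh_n|\le CD^{k-j}$ for $j\le3$. Moreover, $\delta D^{k-3}\le n^{-(d-1)/d+k\epsilon'}\to0$. Hence the costs $c+t\delta h_n$ are admissible with constant $2\Lambda$ for large $n$. By \eqref{eq:stability},
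\[
\Prob(\sigma_c\ne\sigma_{c+\delta h_n})\le Cn^{1+1/d}\delta D^{k-1}\le\delta\,n^{(d+2-k)/d+\epsilon},
\]
provided $\epsilon'$ is small and $n$ is large.

The samples $\mathsf X_i$ and $T^{-1}(\mathsf Y_j)$ both have law $\mu$. Their empirical measures are within $\infty$-Wasserstein distance $C(\log n)^{3/4}n^{-1/d}$ of $\mu$ with probability $1-o(1)$ \citep[Theorem 1.1]{garcia2015}. Apply Lemma~\ref{lem:tube} to the costs $(\bar c+\delta h)(x,T(x'))$, $\delta\in[0,1]$. With probability $1-o(1)$, every optimal matching for every $c+\delta h$ lies in $\{|y-T(x)|\le D\}$, where $h=h_n$. On this event, any optimizer $\sigma'$ for $c+\delta h$ satisfies
\[
(c+\delta h_n)[\sigma']=(c+\delta h)[\sigma']\le(c+\delta h)[\sigma_c]=(c+\delta h_n)[\sigma_c].
\]
If $\sigma_c$ is the unique optimizer for $c+\delta h_n$, this forces $\sigma'=\sigma_c$.

(ii) Put $h=\bar c'/\lambda-\bar c$. Both $h$ and $\nabla h$ vanish on $\Gamma$, and $|M_h|\le C|y-T(x)|^{d+1}$ by Taylor's theorem. Integrating in $y$ from $T(x)$ gives $|\nabla_xh|\le C|y-T(x)|^{d+2}$. Integrating in $x$ from $T^{-1}(y)$ gives $|h|\le C|y-T(x)|^{d+3}$. Apply (i) with $k=d+3$, $\delta=1$ and $\epsilon<1/d$.
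\end{proof}

To see that the exponents in \eqref{eq:rates} are optimal, take $h$ to be a small multiple of the $k$th power of one coordinate of $y-T(x)$, and take $\delta=n^{-(d+2-k)/d-2\epsilon}$. This changes the mixed derivatives of order $k$ on $\Gamma$ by order $\delta$, leaves those of lower order fixed, and is not a rescaling. Yet the observation is unchanged with probability tending to one.

\section{Algorithmic Development}
\label{sec:algorithm}

We now consider the affinity model $c_A(x,y)=-x^\top Ay$ of \citet{dupuy2014}, which \citet{ma2020} also use. We assume that $A\in\R^{d\times d}$ is invertible and normalize $|A|=1$. Then $c_A$ is admissible for a suitable $\Lambda$, and $M_{c_A}=A$.

\subsection{Recovery in Linear Time}

The compatible matrices form a polyhedral cone containing $A$. Algorithm~\ref{alg:lp} returns a unit element of this cone. It has no tuning parameter and does not use $\mu$ or $\nu$.

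\begin{algorithm}[ht]
\caption{Learning an Affinity Matrix from One Matching}
\label{alg:lp}
\begin{algorithmic}
\STATE {\bfseries Input:} Matched pairs $z_i=(x_i,y_i)$, $i=1,\dots,n$.
\STATE 1.~Sort the $x_i$ into cubes of side $n^{-1/d}$, and list all $i<j$ with $|z_i-z_j|\le n^{-1/d}$.
\STATE 2.~Form the constraints $(x_i-x_j)^\top A'(y_i-y_j)\ge0$ for the listed $i,j$.
\STATE 3.~For each entry of $A'$ and each sign, fix that entry at $\pm1$ and test feasibility.
\STATE {\bfseries Output:} $\hat A=A'/|A'|$ for the first feasible point $A'$ found.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:bilinear}
For all $n\ge2$ and $t>0$,
\[
\Prob\big(\text{some compatible }A'\text{ with }|A'|=1\text{ has }|A'-A|>t/n\big)\le Ce^{-\kappa t}.
\]
In particular, $\E|\hat A-A|\le C/n$. For fixed $d$, Algorithm~\ref{alg:lp} uses $O(n)$ arithmetic operations in expectation.
\end{theorem}
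\begin{proof}
Put $\delta=t/n$. The error is at most $2$, so after adjusting the constants we may assume that $\delta\le1$ and that $t$ and $n$ are large. Suppose $A'$ is compatible, with $|A'|=1$ and $|A'-A|>\delta$. Write $A'=sA+E$ with $E\perp A$.

If $s\le0$, put $A''=\delta A'/2$. If $s>0$, then $\delta^2<2(1-s)\le2|E|^2$, and we put
\[
A''=A+\frac{\delta E}{2|E|}=\Big(1-\frac{\delta s}{2|E|}\Big)A+\frac{\delta}{2|E|}A' .
\]
In both cases $A''$ is a nonnegative combination of compatible matrices, so it is compatible. It lies in
\[
\mathcal A=\{A''\in B(0,\delta)\cup B(A,\delta):\ \dist(A'',\R_+A)=\delta/2\}.
\]
For $A''\in\mathcal A$ we have $\delta_z(c_{A''})=\delta/2$ for every $z$.

Take $\theta=1/2$, and let $\Ccal$ be the bilinear costs with matrices of norm at most $2$. The set $\mathcal A$ is covered by $J\le C$ balls of radius $\epsilon=\delta/(16C_2)$. Apply Proposition~\ref{prop:master} with $n\epsilon$ in place of $t$. When $\#G\ge n/2$, the left side of \eqref{eq:master} is at least $n\delta/4$, while the right side is $n\delta/8$. Hence $\mathcal A$ contains a compatible matrix with probability at most $2Je^{-n\epsilon}+2e^{-n}$. This proves the tail bound, and integration gives the bound on the mean.

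The expected number of couples $\mathsf X_i,\mathsf X_j$ in equal or adjacent cubes is $O(n^2r^d)=O(n)$. Step 3 solves at most $2d^2$ linear programs in $d^2$ variables, one of which is feasible because $A\ne0$ is compatible. In fixed dimension, each takes time linear in the number of constraints \citep{megiddo1984}.
\end{proof}

\subsection{Optimality and Prediction}

Let $\ell_n=1$ if $d\ge3$, and $\ell_n=\sqrt{\log n}$ if $d=2$.

\begin{theorem}\label{thm:minimax}
Let $\mu=\nu$ be uniform on $[0,1]^d$. For $t\in[0,1]$, let $A_t$ be $\mathrm{diag}(1+t,1,\dots,1)$ divided by its norm. Every estimator $\tilde A$ based on the samples and their optimal matching satisfies
\[
\sup_{t\in[0,1]}\Prob_{A_t}\Big(|\tilde A-A_t|\ge\frac{\kappa}{n\ell_n}\Big)\ge\frac14 .
\]
\end{theorem}
\begin{proof}
Up to scaling and additive terms, $c_{A_t}$ equals $\frac12|x-y|^2+th$, where $h$ is half the square of the first coordinate of $x-y$. For an integer $J$, let $\sigma^{(j)}$ be the optimizer at $t=j/J$, computed on the same samples.

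The differences $h[\sigma^{(j)}]-h[\sigma^{(j+1)}]$ are nonnegative by optimality. Their sum is at most $h[\sigma^{(0)}]$, which is at most the optimal quadratic matching cost. The expectation of that cost is at most $Cnr^2\ell_n^2$; see \citet{ambrosio2019} for $d=2$ and \citet[Theorem 1.1]{goldman2021b} for $d\ge3$.

Apply Theorem~\ref{thm:stability} on each interval, with perturbation $h/J$ and $\epsilon=r\ell_n/J$. By \eqref{eq:jump},
\[
\Prob(\sigma^{(j)}\ne\sigma^{(j+1)})\le\frac{Cn\ell_n}{J}+\Prob\big(h[\sigma^{(j)}]-h[\sigma^{(j+1)}]>r^2\ell_n\big).
\]
By Markov's inequality, the sum over $j<J$ is at most $C_3n\ell_n$, with $C_3$ independent of $J$. Take $J=\lceil2C_3n\ell_n\rceil$. For some $j$, the parameters $j/J$ and $(j+1)/J$ then produce identical observations with probability at least $1/2$. Their matrices are at least $\kappa/J$ apart. So, under one of the two parameters, any estimator errs by at least $\kappa/(2J)$ with probability at least $1/4$.
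\end{proof}

\begin{corollary}[Exact prediction]\label{cor:predict}
Let $\hat A$ be learned from one matching of size $n$. Draw new independent samples of size $m$ from any distributions on $X$ and $Y$ with densities between $1/\Lambda$ and $\Lambda$. With probability at least $1-Cm^{1+1/d}/n$, the costs $c_{\hat A}$ and $c_A$ have the same optimal matching on the new samples.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:bilinear}, outside an event of probability $Ce^{-\kappa n}$, all costs on the segment from $c_A$ to $c_{\hat A}$ are admissible with constant $2\Lambda$. Condition on $\hat A$ and apply \eqref{eq:stability} to the new samples, with $\Lip(c_{\hat A}-c_A)\le C|\hat A-A|$. Then use $\E|\hat A-A|\le C/n$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Sparsity of an unregularized plan does not prevent cost learning when the cost is smooth and the individuals are sampled at random. One matching determines the mixed derivatives of the cost through order $d+1$ along the population plan. For regular problems, it is insensitive to perturbations that vanish to order $d+3$. For bilinear costs, it yields a linear-time estimator with error $O(1/n)$.

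The results assume an exactly optimal matching and a fixed dimension, and the constants are not explicit. The borderline order $d+2$, the factor $\sqrt{\log n}$ in the plane, and the effect of observation noise remain open.

\appendix

\section{A Uniform Bound on the Displacement}
\label{app:tube}

\begin{lemma}\label{lem:tube}
Suppose that $\partial X$ is $C^1$ and that $\mu$ has a continuous density. Consider a family of costs on $X\times X$ that is bounded in $C^3$ and satisfies $\kappa|x-y|^2\le c(x,y)\le C|x-y|^2$ uniformly. Let $\{(x_i,y_i):i\le n\}$ be cyclically monotone for one of these costs. Suppose that the empirical measures of the $x_i$ and of the $y_i$ are within $\infty$-Wasserstein distance $\eta$ of $\mu$. Then, for every $\epsilon>0$, the largest displacement $D=\max_i|x_i-y_i|$ satisfies $D^{1+\epsilon}\le C_\epsilon\eta$.
\end{lemma}
\begin{proof}
Since $\mu$ has no atoms, $X$ splits, up to a null set, into cells $Q_i\subset B(x_i,\eta)$ of mass $1/n$. By Birkhoff's theorem there is a permutation $i\mapsto i^+$ with $|x_{i^+}-y_i|\le2\eta$. Let $u_i$ be the dual potentials. Define functions $V,U,P$ that are constant on each $Q_i$, with values
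\[
V_i=y_i-x_i,\qquad U_i=-u_i,\qquad P_i=-\nabla_xc(x_i,y_i).
\]
Since $\nabla c=0$ on the diagonal, $|P|\le C|V|$. The inequality $S_{ji}\ge0$ reads
\begin{equation}\label{eq:dual}
U_j-U_i\ge c(x_i,y_i)-c(x_j,y_i).
\end{equation}
All integrals over balls below are restricted to $X$.

\emph{Step 1: two elementary bounds.} Comparison with the matching of $x_{i^+}$ to $y_i$ gives $\int_X|V|^2\le C\eta^2$.

Next, let $|V_i|=D$, and divide the segment from $x_i$ to $y_i$ into $N$ equal parts. Suppose that each interior division point has, within distance $D/(8N)$, some $x_j$ with $|V_j|\le D/(8N)$. Rematching along this chain uses $N$ edges of length at most $2D/N$, at a total cost of at most $4CD^2/N$. For a large constant $N$ this is less than $c(x_i,y_i)$, contradicting cyclic monotonicity. Hence, if $D\ge C\eta$, then $|V|\ge\kappa D$ on the part of $X$ in some ball of radius $\kappa D$ centered in $X$. In particular, $D^{d+2}\le C\eta^2$ in this case.

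\emph{Step 2: choice of scale.} Suppose that the lemma fails along a sequence with $D^{1+\epsilon}/\eta\to\infty$. Then $\eta\to0$, $D/\eta\to\infty$, and $D\to0$ by Step 1. Let $K\to\infty$ so slowly that $KD\le1$ and $K^{-d/2}D^{1+\epsilon}/\eta\to\infty$. Put
\[
a(x,R)^2=R^{-d}\int_{B(x,R)}|V|^2 .
\]
Let $(x_*,R)$ maximize $R^\epsilon a(x,R)$ over $x\in X$ and $KD\le R\le1$, and write $a=a(x_*,R)$. By Step 1, $R^\epsilon a\ge\kappa K^{-d/2}D^{1+\epsilon}$, so $a/\eta\to\infty$. Since $a^2\le C\eta^2R^{-d}$, we get $R\to0$. With $\ell=\sqrt{a\eta}$, we have
\begin{equation}\label{eq:scales}
\eta\ll\ell\ll a\le CD\ll R\ll1,\qquad a(x_*,sR)\le s^{-\epsilon}a\quad\text{for }1\le s\le1/R .
\end{equation}

\emph{Step 3: compactness.} For $|x-x'|\le\ell$, inequality \eqref{eq:dual} and Taylor's theorem give
\begin{equation}\label{eq:onesided}
U(x')-U(x)\ge P(x)\cdot(x'-x)-C\eta|V(x)|-C\ell^2 .
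\end{equation}
Exchanging $x$ and $x'$ shows that $|U(x')-U(x)|\le C\ell(|V(x)|+|V(x')|+\ell)$. Let $\bar U$ be the average of $U$ against a smooth kernel of radius $\ell$, normalized to have mass one on $X$. Then, almost everywhere,
\begin{equation}\label{eq:smooth}
\ell^{-1}|U-\bar U|(x)+|\nabla\bar U(x)|\le C\Big(\ell+|V(x)|+\ell^{-d}\int_{B(x,\ell)}|V|\Big).
\end{equation}

Pass to a subsequence along which $X_R=(X-x_*)/R$ converges to a set $\mathbb H$, which is $\R^d$ or a half-space. We may also assume that $M_c(x_*,x_*)=\nabla^2_{xx}c(x_*,x_*)$ converges to a symmetric positive definite matrix $g$. On $X_R$, define
\[
\hat V(w)=\frac{V(x_*+Rw)}{a},\qquad\hat U(w)=\frac{U(x_*+Rw)}{aR},
\]
and extend both by zero. We are free to add a constant to $U$.

By \eqref{eq:scales}, $\hat V$ is bounded in $L^2_{\rm loc}$. By \eqref{eq:smooth}, on each $X_R\cap B(0,s)$ the function $\hat U$ is within $o(1)$ in $L^2$ of a function whose gradient is bounded in $L^2$. These convex sets have uniform Poincar\'e and extension constants. By Rellich's theorem, along a further subsequence, $\hat U\to U_\infty\one_{\mathbb H}$ strongly and $\hat V\to V_\infty$ weakly in $L^2_{\rm loc}(\R^d)$.

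On $B(x_*,sR)$ we have $P=(g+o(1))V$. Take $x'=x+\ell e$ in \eqref{eq:onesided}, where $e$ is a unit vector, and divide by $a\ell$. In the limit, $\partial_eU_\infty\ge e\cdot gV_\infty$ as distributions in the interior of $\mathbb H$. Using both $e$ and $-e$ gives $\nabla U_\infty=gV_\infty$.

\emph{Step 4: the limit is constant.} Let $\zeta\in C_c^\infty(\R^d)$, and put $\zeta_R(x)=\zeta((x-x_*)/R)$. For $x\in Q_i$,
\[
\zeta_R(x_{i^+})-\zeta_R(x_i)=\nabla\zeta_R(x)\cdot V(x)+O\big(\eta/R+D|V(x)|/R^2\big),
\]
and the error vanishes outside $B(x_*,CR)$. The left side has $\mu$-integral zero, because $i\mapsto i^+$ is a permutation. Divide by $aR^{d-1}$, and use \eqref{eq:scales} and the continuity of the density. This gives
\[
\int_{\mathbb H}g^{-1}\nabla U_\infty\cdot\nabla\zeta=0 .
\]
After a linear change of variables, and an even reflection if $\mathbb H$ is a half-space, $U_\infty$ is harmonic on $\R^d$. By \eqref{eq:scales}, the average of $|\nabla U_\infty|^2$ over $B(0,s)$ tends to zero as $s\to\infty$. The mean value property shows that $U_\infty$ is constant. Adjusting the constant in $U$, we obtain
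\begin{equation}\label{eq:small}
\|U\|_{L^2(B(x_*,4R))}=o(aR^{1+d/2}).
\end{equation}

\emph{Step 5: contradiction.} Taking $j=i^+$ in \eqref{eq:dual} gives $U_{i^+}-U_i\ge\kappa|V_i|^2-C\eta^2$. Let $0\le\chi\le1$ be $1/R$-Lipschitz, equal to $1$ on $B(x_*,2R)$, and supported in $B(x_*,3R)$. By reindexing and the Cauchy--Schwarz inequality,
\begin{align*}
\kappa a^2R^d-C\eta^2R^d
&\le\frac1n\sum_i\chi(x_i)(U_{i^+}-U_i)
=\frac1n\sum_i\big(\chi(x_i)-\chi(x_{i^+})\big)U_{i^+}\\
&\le\frac CR\,\big\||V|+\eta\big\|_{L^2(B(x_*,4R))}\,\|U\|_{L^2(B(x_*,4R))}.
\end{align*}
By \eqref{eq:scales} and \eqref{eq:small}, the right side is $o(a^2R^d)$. Since $\eta\ll a$, this is a contradiction.
\end{proof}

\end{document}
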